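\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cI}{\mathcal I}
\newcommand{\sB}{\mathsf B}
\newcommand{\sL}{\mathsf L}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\one}{\mathbf 1}

\title{\bf Efficient Estimation in ARMA Models for Zero Inflated Count Time Series with Unknown Overdispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Disease counts with many zeros can be described by a zero inflated negative binomial regression whose log mean and logit mixing probability contain ARMA terms driven by Pearson residuals. The existing limit theorem for this model treats the overdispersion $k$ as known. It also assumes geometric ergodicity, nonsingular information and bounded residuals, and the last assumption fails whenever an ARMA term is present. This article proves consistency, asymptotic normality and efficiency of a maximum partial likelihood estimator of all the parameters, including $k$, without these assumptions. The ARMA orders are arbitrary, and the covariates may be nonstationary and unbounded. Stability is required only at the true parameter. It follows from an explicit inequality, which is $\sqrt{1+k}\sum_j|\theta_j|<1$ for a moving average in the log mean. We show that the information can grow exponentially if the constant $\sqrt{1+k}$ is lowered. The published fits to dengue and syphilis counts satisfy the inequality.
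\end{abstract}

\noindent{\it Keywords:} GLARMA model, Local asymptotic normality, Negative binomial, Partial likelihood, Pearson residual

\section{Introduction}

Weekly disease counts are typically serially dependent, overdispersed and rich in zeros. Sathish, Mukhopadhyay and Tiwari (2020) combined these features in one observation driven model. Given the past, the count has a zero inflated negative binomial (NB) distribution. Each of its two linear predictors is a regression term plus an ARMA filter of past Pearson residuals. The model joins the generalized linear ARMA (GLARMA) models of Davis, Dunsmuir and Streett (2003) with the zero inflated regressions of Yang, Zamba and Cavanaugh (2013).

Theorem 2 of Sathish et al.\ (2020), which follows the approach of Fokianos and Kedem (2004), gives a consistent and asymptotically normal local maximizer of the partial likelihood when $k$ is known. It assumes that the predictors are geometrically ergodic (their A2), that the regressors in the predictors lie in a fixed compact set (A3), and that the information is positive definite (A4). These conditions are not verified there. The regressors in A3 include lagged residuals, which are unbounded, so A3 excludes every model with an AR or MA term. Joint normality with the estimator of $k$, on which their tests rest, is taken as a further assumption.

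Much is known about other observation driven models. Fokianos, Rahbek and Tj{\o}stheim (2009), Douc, Doukhan and Moulines (2013) and Davis and Liu (2016) studied ergodicity and likelihood inference for contracting recursions. Sim, Douc and Roueff (2021) proved consistency for general orders, Doukhan, Neumann and Truquet (2020) proved ergodicity with exogenous covariates, and Armillotta, Luati and Lupparelli (2022) developed quasi likelihood theory for a broad first order class. For Poisson GLARMA models, the likelihood theory of Davis et al.\ (2003, 2005) and Gomtsyan et al.\ (2020) concerns one MA term, no covariates, and residuals scaled by the mean. The closest zero inflated result we know is that of Blasques, Hol\'y and Tomanov\'a (2020). They treat a first order score driven NB model with a constant mixing probability. Their conditions include four moments of the score and, as in Straumann and Mikosch (2006), a contraction that is uniform over states and parameters.

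Pearson residuals do not admit such conditions. At every positive count, the derivative of the residual with respect to the log mean is unbounded. Moreover, a negative MA coefficient, however small, can leave the residuals with no moment of order above two (Section 4). What is available is a bound on the \emph{conditional second moment} of this derivative, uniform over all states. Our proofs are built on that bound.

The contributions of this article are (i) joint asymptotic normality and efficiency for all parameters, including $k$, for any orders and for covariates with trend and seasonality; (ii) proofs of the law of large numbers and the nonsingularity that were previously assumed; (iii) a rule that selects the right root of the score equation and needs no stability away from the true parameter; and (iv) an explicit stability criterion whose constant for the log mean cannot be improved. As in Sathish et al.\ (2020), the estimator is a local maximizer.

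Section 2 describes the model. Estimation, asymptotic theory and inference are in Section 3, where the main result is Theorem \ref{main}. Section 4 gives examples and Section 5 concludes. The two longer proofs are in the appendices.

\section{Statistical Model}

For $\xi=(w,m,k)\in\mathbb R^2\times(0,\infty)$, put $\lambda=\exp(w)$, $\pi=\exp(m)/(1+\exp(m))$ and
\[
f(y;\xi)=\pi\one\{y=0\}+(1-\pi)\frac{\Gamma(y+k)}{y!\,\Gamma(k)}
\Big(\frac{k}{k+\lambda}\Big)^k\Big(\frac{\lambda}{k+\lambda}\Big)^y,\qquad y=0,1,\ldots
\]
This distribution has mean $\Lambda=\lambda(1-\pi)$ and variance $\Psi=\Lambda(1+\lambda\pi+\lambda/k)$. The Pearson residual is $e(y;\xi)=(y-\Lambda)/\sqrt\Psi$.

Let $\cF_t=\sigma(Y_1,\ldots,Y_t)$. Given $\cF_{t-1}$, the count $Y_t$ has distribution $f(\cdot\,;\xi_t)$, for $t=1,\ldots,N$. Here $\xi_t=(W_t,M_t,k)^T$, $e_t=e(Y_t;\xi_t)$ and
\begin{align*}
W_t&=x_t^T\beta+Z_t,& Z_t&=\sum_{i=1}^{p_1}\phi_i(Z_{t-i}+e_{t-i})+\sum_{j=1}^{q_1}\theta_je_{t-j},\\
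M_t&=u_t^T\delta+V_t,& V_t&=\sum_{i=1}^{p_2}\alpha_i(V_{t-i}+e_{t-i})+\sum_{j=1}^{q_2}\gamma_je_{t-j}.
\end{align*}
All sequences are zero for $t\le0$. The parameter is $\Theta=(\beta,\phi,\theta,\delta,\alpha,\gamma,k)\in\mathbb R^p$. Some ARMA coefficients may be fixed at zero and left out of $\Theta$. The covariates $x_t,u_t$ are nonrandom and may depend on $N$. Strictly exogenous random covariates are covered by conditioning on their path.

Put $\phi(z)=1-\sum\phi_iz^i$, $\theta(z)=1+\sum\theta_jz^j$, $\alpha(z)=1-\sum\alpha_iz^i$ and $\gamma(z)=1+\sum\gamma_jz^j$. Define $\tau_j$ and $\omega_j$ by
\[
\frac{\theta(z)}{\phi(z)}=1+\sum_{j\ge1}\tau_jz^j,\qquad
\frac{\gamma(z)}{\alpha(z)}=1+\sum_{j\ge1}\omega_jz^j .
\]
With $\psi_j=(\tau_j,\omega_j,0)^T$ and $\bar\xi_t=(x_t^T\beta,u_t^T\delta,k)^T$, the state equations become
\begin{equation}\label{state}
\xi_t=\bar\xi_t+\sum_{j\ge1}\psi_je_{t-j},\qquad e_t=e(Y_t;\xi_t).
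\end{equation}

\subsection{Some properties of the conditional distribution}

Write $a=\Lambda/\sqrt\Psi$. Then $a^2\le k$ and $e(y;\xi)\ge-a$.

\begin{lemma}\label{moments}
If $Y$ has distribution $f(\cdot\,;\xi)$, then
\[
E\{\partial_we(Y;\xi)\}^2\le1+k,\qquad E\{\partial_me(Y;\xi)\}^2\le\tfrac14 .
\]
Also, $|\partial_we(0;\xi)|$ and $|\partial_me(0;\xi)|$ are at most $\sqrt{k/27}$.
\end{lemma}

\begin{proof}
Let $A=1+\lambda\pi+\lambda/k$, $g=1-1/A$ and $v=\pi(1+\lambda+\lambda/k)/A$, so that $g,v\in(0,1)$. We have $\partial_w\log\Psi=1+g$ and $\partial_m\log\Psi=v-2\pi$. Hence
\begin{equation}\label{de}
\partial_we=-a-\tfrac12(1+g)e,\qquad \partial_me=\pi a-\tfrac12(v-2\pi)e .
\end{equation}
Since $Ee=0$, $Ee^2=1$ and $\pi^2a^2=\pi(v-\pi)$, the two second moments equal $a^2+(1+g)^2/4$ and $v^2/4$. At $y=0$ we have $e=-a$, and the derivatives are $-a(1-g)/2$ and $av/2$. Now use $a^2\le kg$, $a^2\le k(1-v)$ and $\max_{0\le v\le1}v\sqrt{1-v}=2/\sqrt{27}$.
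\end{proof}

\begin{lemma}\label{deriv}
Let $|\xi'-\xi|\le1$, with $k$ and $k'$ in a fixed compact interval of $(0,\infty)$, and put $R=1+|e(y;\xi)|$. There is a constant $C$, depending only on that interval, such that at $(y;\xi')$:
\begin{enumerate}
\item[(a)] $e$ and its partial derivatives of order at most three are bounded by $CR$;
\item[(b)] a partial derivative of $\log f$ of order one, two or three, with $l$ differentiations in $k$, is bounded by $CR(1+|w|)^l$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $\log\Lambda$ and $\log\Psi$ are built from $w$, $m$ and $\log k$ by linear maps and maps of the form $(s_i)\mapsto\log\sum_i\exp(s_i)$. So their derivatives of each positive order are bounded. Consider the two terms of $e=y\Psi^{-1/2}-a$. Each changes by a bounded factor between $\xi$ and $\xi'$, and its derivatives are bounded by a multiple of itself. At $\xi$ both terms are at most $|e|+\sqrt k$.

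(b) For $y\ge1$, put $b=(k+y)/(k+\lambda)$. Then $\partial_m\log f=-\pi$, $\partial_w\log f=k(b-1)$ and
\[
\partial_k\log f=(\log\Gamma)'(k+y)-(\log\Gamma)'(k)+1-b-\log(1+\lambda/k).
\]
Since $y=\Lambda+e\sqrt\Psi\le C(1+\lambda)R$, the function $b$ and its derivatives are $O(R)$. The terms $(\log\Gamma)'(k+y)$ and $\log(1+\lambda/k)$ are $O(R+|w|)$ and have bounded derivatives.

For $y=0$, we have $\log f=\log\{\exp(m)+\exp(b_0)\}-\log\{1+\exp(m)\}$ with $b_0=-k\log(1+\lambda/k)$. The derivatives of $b_0$ in $w$ alone are bounded, and its other derivatives are $O(1+|w|)$. The chain rule gives the claim.
\end{proof}

Let $d_H^2(\xi,\xi')=1-\sum_y\sqrt{f(y;\xi)f(y;\xi')}$, and let $\cI(\xi)$ be the Fisher information matrix of $f$.

\begin{lemma}\label{ident}
For $\xi$ in a compact subset of $\mathbb R^2\times(0,\infty)$, there is a common $c>0$ such that $\cI(\xi)\ge cI$ and $d_H^2(\xi,\xi')\ge c\min(1,|\xi'-\xi|^2)$ for all $\xi'$.
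\end{lemma}

\begin{proof}
Write $f_y=f(y;\xi)$ and $q=\lambda/(k+\lambda)$. Then
\[
q=\frac{3f_3}{f_2}-\frac{2f_2}{f_1},\qquad k=\frac{2f_2}{qf_1}-1,\qquad 1-\pi=\frac{f_1}{kq(1-q)^k}.
\]
Thus $\xi\mapsto(f_1,f_2,f_3)$ has a smooth left inverse on an open set containing its range. It follows that $\max_{1\le y\le3}|f(y;\xi')-f(y;\xi)|\ge c\min(1,|\xi'-\xi|)$, and the left side is at most $2\sqrt2\,d_H$. The derivative of the map is also injective. So $\cI\ge\sum_{y=1}^3\nabla f_y\nabla f_y^T/f_y$, which is continuous and positive definite.
\end{proof}

\section{Estimation}

Let $\xi_t(\Theta)$ and $e_t(\Theta)$ be computed from the observed counts by \eqref{state}. When the argument is omitted, it is the true value $\Theta_0$. The partial log-likelihood is
\[
PL(\Theta)=\sum_{t=1}^NPL_t(\Theta),\qquad PL_t(\Theta)=\log f(Y_t;\xi_t(\Theta)).
\]
Write $S^t=\nabla PL_t(\Theta_0)$, $S_N=\sum_tS^t$ and $\tilde H_N(\Theta)=-\nabla^2PL(\Theta)$.

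The tails of $f$ are geometric, locally uniformly in $\xi$, so $\sum_yf(y;\xi)=1$ may be differentiated term by term. This gives $E[S^t\mid\cF_{t-1}]=0$ in every coordinate, including that of $k$, and
\begin{equation}\label{info}
G^t:=\operatorname{Var}(S^t\mid\cF_{t-1})=(\nabla\xi_t)^T\cI(\xi_t)\nabla\xi_t=-E[\nabla^2PL_t\mid\cF_{t-1}].
\end{equation}
The conditional and unconditional information matrices are $G_N=\sum_tG^t$ and $F_N=EG_N$.

\subsection{Newton--Raphson algorithm}

The score equation may have several roots, so we specify the starting value. Let $\cK$ be a compact parameter set, and let $\tilde\Theta_N$ maximize $PL$ over the finite set $\cK\cap N^{-1/2}\mathbb Z^p$. Run the Newton--Raphson (NR) iteration
\begin{equation}\label{NR}
\Theta^{(0)}=\tilde\Theta_N,\qquad
\Theta^{(j+1)}=\Theta^{(j)}+\tilde H_N(\Theta^{(j)})^{-1}\nabla PL(\Theta^{(j)}).
\end{equation}
The estimator $\hat\Theta_N$ is the limit, or $\tilde\Theta_N$ if the iteration fails to converge in $\cK$. The use of a discrete preliminary estimator followed by Newton steps is due to Le Cam (see Le Cam, 1986).

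\subsection{Asymptotic Theory}

The first two assumptions concern the parameter set and the design. Put $\chi_t=1+|x_t|+|u_t|$.

\begin{enumerate}
\item[C1.] $\Theta_0$ is an interior point of $\cK$. Throughout $\cK$, we have $k>0$, and $\phi(z)$ and $\alpha(z)$ have no zeros in $|z|\le1$. If $p_1,q_1\ge1$, then at $\Theta_0$ the polynomials $\phi,\theta$ have no common zero and $(\phi_{p_1},\theta_{q_1})\ne(0,0)$. The same holds for $\alpha,\gamma$ if $p_2,q_2\ge1$.
\item[C2.] $\sup_NN^{-1}\sum_t\chi_t^2\one\{\chi_t>L\}\to0$ as $L\to\infty$. The smallest eigenvalues of $N^{-1}\sum_tx_tx_t^T$ and $N^{-1}\sum_tu_tu_t^T$ are bounded away from zero for large $N$.
\end{enumerate}

We call the design \emph{convergent} if, for each $n$, the empirical distribution of $(x_{t-i},u_{t-i})_{0\le i\le n}$, $n<t\le N$, has a weak limit. Designs made of continuous functions of $t/N$, periodic terms and stationary ergodic series with finite variance are almost surely convergent and satisfy the first part of C2. This follows from the ergodic theorem along each residue class of the period.

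By C1 and Cauchy's estimates, we may fix $\rho\in(0,1)$ such that $\psi_j(\Theta)$ and its first three derivatives are $O(\rho^j)$ on $\cK$. A \emph{past} at time $s$ is a vector $h\in\mathbb R^s$, and its size is $|h|_\rho=\sum_{i\le s}\rho^{s-i}|h_i|$. Let $P_{s,h}$ be the law of the model at $\Theta_0$ after time $s$, when $(e_1,\ldots,e_s)$ is set equal to $h$. Put $c_t=\nabla_\xi e(Y_t;\xi_t)$ and
\begin{equation}\label{Phi}
\Phi_{s,s}=1,\qquad \Phi_{t,s}=c_t^T\sum_{j=1}^{t-s}\psi_j\Phi_{t-j,s}\quad(t>s).
\end{equation}
Thus $\Phi_{t,s}$ is the derivative of $e_t$ with respect to $e_s$, with the later counts held fixed. The stability assumptions below involve $\Theta_0$ only. They are required uniformly in $N$ and $s$, with $s+n\le N$.

\begin{enumerate}
\item[C3.] There is a summable sequence $\sigma_n\ge0$ with $E_{s,h}\Phi_{s+n,s}^2\le\sigma_n^2$ for all $h$.
\item[C4.] For each $L$ there is a sequence $d_n\to0$ such that, if $Y_{s+1}=\cdots=Y_{s+n}=0$, the values of $e_{s+n}$ computed from two pasts of size at most $L$ differ by at most $d_n$.
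\end{enumerate}

\begin{proposition}\label{explicit}
Under C1, both C3 and C4 hold, whatever the covariates, if at $\Theta_0$
\begin{equation}\label{crit}
\varrho:=\sqrt{1+k}\,\sum_{j\ge1}|\tau_j|+\max\Big\{\frac12,\sqrt{\frac k{27}}\Big\}\sum_{j\ge1}|\omega_j|<1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\varrho_j$ be the contribution of lag $j$ to $\varrho$. Define $\sigma_0=1$ and $\sigma_n=\sum_{j=1}^n\varrho_j\sigma_{n-j}$, so that $\sum_n\sigma_n=1/(1-\varrho)$. Lemma \ref{moments} gives $E_{s,h}[(c_t^T\psi_j)^2\mid\cF_{t-1}]\le\varrho_j^2$. Minkowski's inequality in \eqref{Phi} and induction give C3.

Along a run of zeros, let $\Delta_n$ be the absolute difference of the two values of $e_{s+n}$. The last part of Lemma \ref{moments} gives $\Delta_n\le CL\rho^n+\sum_{j<n}\varrho_j\Delta_{n-j}$. Hence $\Delta_n\le CL\sum_{i=1}^n\rho^i\sigma_{n-i}$, which tends to zero.
\end{proof}

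Since only two moments are available, we work with uniform integrability. For an array $U=(U_t)_{t\le N}$, which may depend on $N$, put
\[
\|U\|_r=\sup_N\Big(N^{-1}\sum_{t=1}^NE|U_t|^r\Big)^{1/r}.
\]
For $r=1,2$, let $\cU_r$ be the class of arrays with $\|U\one\{|U|>L\}\|_r\to0$ as $L\to\infty$. It is the closure of the bounded arrays in $\|\cdot\|_r$. It is linear and is stable under lags and under domination. A product of two members of $\cU_2$ lies in $\cU_1$. We use two standard facts:
\begin{enumerate}
\item[(U1)] If $U\in\cU_2$, then $\max_t|U_t|=o_P(\sqrt N)$, by a union bound.
\item[(U2)] If $U\in\cU_1$ is a martingale difference array, then $N^{-1}\sum_tU_t\to0$ in $L^1$, by truncating and recentring.
\end{enumerate}
An array is \emph{predictable} if $U_t$ is $\cF_{t-1}$-measurable. Put $R_t=1+|e_t|$ and $(\sL U)_t=\sum_{j=1}^{t-1}\rho^jU_{t-j}$. The constants $c,C$ below do not depend on $N$ or $t$.

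\begin{lemma}\label{UI}
Under C1--C2, if $U\in\cU_r$ is predictable, then $(R_tU_t)\in\cU_r$. In particular, $(R_t)$ and $(\xi_t)$ lie in $\cU_2$.
\end{lemma}

\begin{proof}
We have $E[R_t^2\mid\cF_{t-1}]\le4$, so $\|\xi\|_2<\infty$ by \eqref{state}. On the predictable event $A_t=\{|U_t|\le L,\ |\xi_t|\le L\}$, the conditional fourth moment of $R_tU_t$ is bounded. Hence $RU\one_A\in\cU_r$. Also $\|RU\one_{A^c}\|_r\le2\|U\one_{A^c}\|_r\to0$ as $L\to\infty$. For the last claim take $U=1$ and use \eqref{state}.
\end{proof}

The next lemma takes the place of uniform contraction. It bounds all nearby linearized recursions by one operator, built from the true trajectory.

\begin{lemma}\label{compare}
Under C1--C3, there are $\varepsilon_0>0$ and a random lower triangular matrix $\sQ$, with nonnegative entries and unit diagonal, that have the following properties.
\begin{enumerate}
\item[(a)] If $U$ is predictable, so is $\sQ U$, and $\sum_tE|(\sQ U)_t|^r\le C\sum_tE|U_t|^r$ for $r=1,2$. If also $U\in\cU_r$, then $\sQ U\in\cU_r$.
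\item[(b)] Fix a sample path and $T\le N$. Suppose that
\[
\zeta_t=J_t+\sum_{j=1}^{t-1}\tilde\psi_jv_{t-j}\quad(t\le T),\qquad v_t=\tilde c_t^{\,T}\zeta_t+J_t'\quad(t<T),
\]
where $|\tilde\psi_j-\psi_j|\le\varepsilon_0\rho^j$, $|\tilde c_t-c_t|\le\varepsilon_0R_t$, $|J_t|\le U_t$ and $|J'_t|\le R_tU_t$. Then $|\zeta_t|+(\sL|v|)_t\le C(\sQ U)_t$ for $t\le T$.
\end{enumerate}
The inequalities in (a) and (b) hold with the same constants for the process on times $s+1,\ldots,N$ under any $P_{s,h}$.
\end{lemma}

\begin{proof}
Let $(\sT U)_t=\sum_{n=0}^{t-1}|\Phi_{t,t-n}|R_{t-n}U_{t-n}$. For predictable $U$, condition first on $\cF_{t-n}$ and then on $\cF_{t-n-1}$. This shows that the $n$th summand has operator norm at most $2\sigma_n$ for the norm $(\sum_tE|U_t|^r)^{1/r}$. By Lemma \ref{deriv}, $|\Phi_{t,t-n}|\le C_nR_t\cdots R_{t-n+1}$. Repeated use of Lemma \ref{UI} then shows that each summand, and hence $\sT$, maps predictable members of $\cU_r$ into $\cU_r$.

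The matrix $\sS=\sL\sT$ is strictly lower triangular and preserves predictability. Choose a nonrandom $\kappa>0$ such that $\kappa\sS$ has norm at most $1/2$ for $r=1,2$. Then $\sQ=\sum_{n\ge0}(\kappa\sS)^n$ satisfies (a).

In (b), for $\varepsilon_0\le1$ and $t<T$, we can write
\[
v_t=c_t^T\sum_j\psi_jv_{t-j}+J_t'',\qquad |J''_t|\le C_0R_t\{U_t+\varepsilon_0(\sL|v|)_t\}.
\]
By \eqref{Phi}, $v_t=\sum_{s\le t}\Phi_{t,s}J''_s$. Take $\varepsilon_0\le\kappa/C_0$. Then $\sL|v|\le C_0\sS U+\kappa\sS\sL|v|$ up to time $T$. Iteration gives $\sL|v|\le C_0\sQ\sS U\le C_0\kappa^{-1}\sQ U$, and $|\zeta|\le U+C\sL|v|$.

The inequalities used only Lemma \ref{deriv}, C3 and $E[R_t^2\mid\cF_{t-1}]\le4$. These hold under every $P_{s,h}$.
\end{proof}

\begin{lemma}\label{envelope}
Under C1--C3, there are $\varepsilon>0$ and predictable arrays $X\in\cU_2$ and $X'\in\cU_1$, with $1\le X_t^2\le X'_t$, that have the following property. Put $X^*=\max_tX_t$. On every path, if $|\Theta-\Theta_0|X^*\le\varepsilon$, then for all $t$
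\[
|\nabla PL_t(\Theta)|\le CR_tX_t,\quad |\nabla^2PL_t(\Theta)|\le CR_tX'_t,\quad |\nabla^3PL_t(\Theta)|\le CX^*R_tX'_t .
\]
\end{lemma}

\begin{proof}
Take $X=C_1\sQ(\chi+\sL R)$ with $C_1$ large, so that $X_t\ge1+|\xi_t|$, and take $X'=\sQ^2(X^2)$. Lemmas \ref{UI} and \ref{compare} place them in the stated classes. Let $\mathcal B$ be the ball of radius $\varepsilon/X^*$ about $\Theta_0$. It lies in $\cK$ for small $\varepsilon$. Let $\partial$ denote differentiation in any unit direction.

We show by induction that $|\xi_t(\Theta)-\xi_t|\le\varepsilon$ on $\mathcal B$. Suppose this holds for $t<T$. For small $\varepsilon$, Lemma \ref{deriv} shows that $\tilde\psi_j=\psi_j(\Theta)$ and $\tilde c_t=\nabla_\xi e(Y_t;\xi_t(\Theta))$ meet the conditions of Lemma \ref{compare}(b). The pair $(\zeta,v)=(\partial\xi,\partial e)$ solves the system there with $J'_t=0$ and $|J_t|\le C(\chi+\sL R)_t$. Therefore
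\[
|\partial\xi_t(\Theta)|+(\sL|\partial e(\Theta)|)_t\le X_t\qquad(t\le T,\ \Theta\in\mathcal B).
\]
The mean value theorem gives $|\xi_T(\Theta)-\xi_T|\le\varepsilon$, which completes the induction.

The pair $(\partial^2\xi,\partial^2e)$ solves the same system with $|J|\le CX$ and $|J'|\le CRX^2$. Hence $|\partial^2\xi|+\sL|\partial^2e|\le C\sQ(X^2)$. For the third derivatives,
\[
|J|\le C\sQ(X^2),\qquad |J'|\le CR\{X^3+X\sQ(X^2)\}\le CX^*R\,\sQ(X^2),
\]
so $|\partial^3\xi|\le CX^*X'$.

Finally, apply the chain rule and Lemma \ref{deriv}(b). The $k$ coordinate of $\partial\xi_t$ is at most one in absolute value, and those of $\partial^2\xi_t$ and $\partial^3\xi_t$ vanish. So each differentiation of $\log f$ in $k$ contributes a factor $1+|W_t|\le X_t$ in place of a factor $|\partial\xi_t|$. The three bounds follow.
\end{proof}

In particular, $(S^t)\in\cU_2$, $(G^t)\in\cU_1$ and $F_N=O(N)$. The following law of large numbers replaces the assumption of geometric ergodicity. It is proved in Appendix B and is the only place where C4 is used.

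\begin{proposition}\label{LLN}
Under C1--C4, $N^{-1}E|G_N-F_N|\to0$. If the design is convergent, then $F_N/N$ has a limit.
\end{proposition}

\begin{theorem}\label{score}
Suppose C1--C4 hold. Along any subsequence on which $F_N/N\to G$, we have $N^{-1/2}S_N\xrightarrow{D}\mathcal N_p(0,G)$.
\end{theorem}

\begin{proof}
A martingale difference array has asymptotically normal sums if its conditional variances add up to a constant in probability and the conditional Lindeberg condition holds (Hall and Heyde, 1980, Corollary 3.1). Apply this to linear combinations of $S^t/\sqrt N$. The first condition is Proposition \ref{LLN}. The second holds in $L^1$ because $(S^t)\in\cU_2$.
\end{proof}

We next control the observed information near $\Theta_0$.

\begin{lemma}\label{hessian}
Under C1--C4, there is a nonrandom $K_N\to\infty$ such that, with $\mathcal B_N=\{|\Theta-\Theta_0|\le K_N/\sqrt N\}$,
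\[
\sup_{\Theta\in\mathcal B_N}|\tilde H_N(\Theta)-F_N|=o_P(N).
\]
\end{lemma}

\begin{proof}
By (U1), we can choose $K_N\to\infty$ with $K_NX^*/\sqrt N=o_P(1)$. With probability tending to one, Lemma \ref{envelope} then applies on $\mathcal B_N$ and gives
\[
\sup_{\mathcal B_N}|\tilde H_N(\Theta)-\tilde H_N(\Theta_0)|\le C\frac{K_NX^*}{\sqrt N}\sum_tR_tX'_t=o_P(N).
\]
By \eqref{info}, $\nabla^2PL_t+G^t$ is a martingale difference array, and it lies in $\cU_1$. So $\tilde H_N(\Theta_0)-G_N=o_P(N)$ by (U2). Now use Proposition \ref{LLN}.
\end{proof}

The last lemma separates $\Theta_0$ from every other point of $\cK$. It needs no stability assumption.

\begin{lemma}\label{separate}
Suppose C1--C2 hold. For each $\eta>0$ there is $c>0$ such that, for large $N$, with probability at least $1-\eta$, we have $G_N\ge cNI$ and
\begin{equation}\label{sep}
\sum_{t=1}^Nd_H^2(\xi_t,\xi_t(\Theta))\ge cN|\Theta-\Theta_0|^2\quad\text{for all }\Theta\in\cK .
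\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ denote the value at $\Theta$ minus the value at $\Theta_0$. It suffices to find $L$ and $c$ such that, with the stated probability,
\begin{equation}\label{sep2}
\sum_t\one\{|\xi_t|\le L\}\min(1,|\Delta\xi_t|^2)\ge cN|\Delta\Theta|^2\quad\text{for all }\Theta\in\cK .
\end{equation}
Indeed, Lemma \ref{ident} then gives \eqref{sep}. Letting $\Theta\to\Theta_0$ in a direction $b$ gives $\sum_t\one\{|\xi_t|\le L\}|(\nabla\xi_t)b|^2\ge cN|b|^2$. The bound on $G_N$ follows from \eqref{info} and Lemma \ref{ident}.

Let $\sB$ be the backshift operator, and let $\phi_\Theta,\theta_\Theta$ be the polynomials at $\Theta$. The state equation is $\phi(\sB)(Z_t+e_t)=\theta(\sB)e_t$, and it holds also at $\Theta$. Subtraction gives two expressions for one quantity:
\begin{align}
A_t&:=\phi_\Theta(\sB)(\Delta W_t+\Delta e_t)-\theta_\Theta(\sB)\Delta e_t\label{A1}\\
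&\phantom{:}=\phi_\Theta(\sB)x_t^T\Delta\beta+\Delta\theta(\sB)e_t-\Delta\phi(\sB)(Z_t+e_t).\label{A2}
\end{align}
Put $n=\max(p_1,q_1)$ and $\zeta_t=(x_{t-i},e_{t-i},Z_{t-i})_{0\le i\le n}$, so that $\zeta\in\cU_2$. Let $\Delta_1$ be the $(\beta,\phi,\theta)$ part of $\Delta\Theta$. By \eqref{A2}, $A_t$ is a linear function of $\zeta_t$ with coefficients $O(|\Delta_1|)$.

By (U2), $N^{-1}\sum_te_{t-i}e_{t-j}\to\one\{i=j\}$ and $N^{-1}\sum_tx_{t-i}e_{t-j}\to0$ in $L^1$. As $Z$ is an absolutely summable filter of $e$, we obtain, uniformly on $\cK$,
\[
\frac1N\sum_tA_t^2=\frac1N\sum_t\{\phi_\Theta(\sB)x_t^T\Delta\beta\}^2+\sum_jb_j^2+o_P(1)|\Delta_1|^2,
\quad
\sum_jb_jz^j=\frac{\phi\,\Delta\theta-\theta\,\Delta\phi}{\phi}(z).
\]
The coefficients of $1/\phi_\Theta$ are uniformly summable. Hence the first term is at least $cN^{-1}\sum_t(x_t^T\Delta\beta)^2\ge c'|\Delta\beta|^2$.

The second term is a positive definite quadratic form in the coefficients of $\Delta\phi$ and $\Delta\theta$. This is clear if $p_1q_1=0$. Otherwise, $\phi\Delta\theta=\theta\Delta\phi$ and C1 force $(\Delta\phi,\Delta\theta)$ to be a constant multiple of $(\phi,\theta)$. Evaluation at $z=0$ shows that the constant is zero. Thus, for some $c_1>0$ and with probability tending to one, $\sum_tA_t^2\ge2c_1N|\Delta_1|^2$ on $\cK$.

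Discard the times at which $|\zeta_t|>L$ or $\max_{0\le i\le n}|\xi_{t-i}|>L$. By uniform integrability and Markov's inequality, for large $L$ they contribute at most $c_1N|\Delta_1|^2$ for all $\Theta$, with probability at least $1-\eta/4$.

At a remaining time, $|A_t|\le C_L$ by \eqref{A2}. If moreover $\max_{0\le i\le n}|\Delta\xi_{t-i}|\le1$, then $|\Delta e_{t-i}|\le C_L|\Delta\xi_{t-i}|$ by Lemma \ref{deriv}, and \eqref{A1} gives $|A_t|\le C_L\max_i|\Delta\xi_{t-i}|$. In both cases,
\[
A_t^2\le C_L\sum_{i=0}^n\one\{|\xi_{t-i}|\le L\}\min(1,|\Delta\xi_{t-i}|^2).
\]
Summation gives \eqref{sep2} with $\Delta_1$ in place of $\Delta\Theta$. The same argument for $M_t$ handles $(\delta,\alpha,\gamma)$. Finally, $|\Delta\xi_t|\ge|\Delta k|$ and $\Delta k$ is bounded. For large $L$, at least half of the times have $|\xi_t|\le L$, with probability at least $1-\eta/4$. Adding the three bounds proves \eqref{sep2}.
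\end{proof}

\begin{theorem}\label{main}
Suppose C1--C4 hold. In particular, it is enough to assume C1, C2 and \eqref{crit}. Then:
\begin{enumerate}
\item[(a)] $cNI\le F_N\le CNI$ for some $c,C>0$ and all large $N$.
\item[(b)] With probability tending to one, the iteration \eqref{NR} converges. Its limit $\hat\Theta_N$ is the unique stationary point and the unique maximizer of $PL$ in $\mathcal B_N$.
\item[(c)] $\hat\Theta_N-\Theta_0=F_N^{-1}S_N+o_P(N^{-1/2})$, and
\[
F_N^{1/2}(\hat\Theta_N-\Theta_0)\xrightarrow{D}\mathcal N_p(0,I),\qquad
\tilde H_N(\hat\Theta_N)^{1/2}(\hat\Theta_N-\Theta_0)\xrightarrow{D}\mathcal N_p(0,I).
\]
If the design is convergent, then $G=\lim F_N/N$ is positive definite and
\[
\sqrt N(\hat\Theta_N-\Theta_0)\xrightarrow{D}\mathcal N_p(0,G^{-1}).
\]
\item[(d)] The model is locally asymptotically normal: $F_N^{-1/2}S_N\xrightarrow{D}\mathcal N_p(0,I)$ and, uniformly for bounded $b$,
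\[
PL(\Theta_0+F_N^{-1/2}b)-PL(\Theta_0)=b^TF_N^{-1/2}S_N-\tfrac12|b|^2+o_P(1).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Given the covariates, $PL$ is the exact log-likelihood. Parts (c) and (d) therefore say that $\hat\Theta_N$ is efficient in the sense of the H\'ajek--Le Cam convolution theorem. The lattice serves only to select the root. The proof applies to any $\sqrt N$-consistent starting value, and it shows that one NR step already has the expansion in (c).

\subsection{Model Inference}

Consider the hypothesis $D\Theta=d_0$, where $D$ is an $r\times p$ matrix of rank $r$. The restriction may involve $k$. Under the hypothesis, Theorem \ref{main}(c) gives
\[
(D\hat\Theta_N-d_0)^T\{D\tilde H_N(\hat\Theta_N)^{-1}D^T\}^{-1}(D\hat\Theta_N-d_0)\xrightarrow{D}\chi^2_r .
\]
This justifies the Wald tests and standard errors in Section 3.3 of Sathish et al.\ (2020), when they are computed from the observed information $\tilde H_N$.

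\section{Examples}

\subsection{The dengue and syphilis models}

The models selected by Sathish et al.\ (2020) have MA terms in the log mean only, so $\varrho=\sqrt{1+k}\sum_j|\theta_j|$. For the dengue counts they report $\hat\theta_1=-0.0935$, $\hat\theta_3=0.1673$ and $\hat k=8.0569$, which gives $\varrho\approx0.78$. For the syphilis counts they report $\hat\theta_1=-0.1509$, $\hat\theta_2=-0.0724$ and $\hat k=3.0981$, which gives $\varrho\approx0.45$. Both fitted values satisfy \eqref{crit}. Their simulation design with $\theta_1=-3$ and $\theta_3=-2$ does not.

\subsection{A first order moving average}

Consider the model
\begin{equation}\label{MA1}
W_t=\beta+\theta_1e_{t-1},\qquad M_t=\delta .
\end{equation}
If $\theta_1<0$, then $E|e_3|^r=\infty$ for every $r>2$. To see this, note that $f(1;\xi)\ge c\lambda$ and $e(1;\xi)\ge c\lambda^{-1/2}$ when $\lambda\le1/2$. Write $\lambda_t=\exp(W_t)$. On $\{Y_1=y\}$, $\lambda_2$ decreases geometrically in $y$, while $P(Y_1=y)$ decreases no faster than geometrically. The event $\{Y_2=1\}$ therefore gives $E\exp(be_2)=\infty$ for every $b>0$. Hence
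\[
E|e_3|^r\ge cE\big[\lambda_3^{1-r/2}\one\{\lambda_3\le1/2\}\big]=\infty .
\]
This is why Section 3 avoids higher moments. The same model shows that the constant $\sqrt{1+k}$ in \eqref{crit} is the best one that is valid for all intercepts.

\begin{proposition}
In model \eqref{MA1}, suppose $\theta_1\sqrt{1+k}>1$. If $\beta$ and $-\delta$ are large enough, then the $(\beta,\beta)$ entry of $F_N$ grows exponentially in $N$. Thus Theorem \ref{main}(a) fails.
\end{proposition}

\begin{proof}
Let $D_t=\partial W_t/\partial\beta$. Then $D_1=1$ and $D_{t+1}=1+\theta_1\partial_we(Y_t;\xi_t)D_t$. Since $e_t\ge-\sqrt k$, we have $W_t\ge\beta-\theta_1\sqrt k$.

Let $\beta\to\infty$ and $\delta\to-\infty$. By \eqref{de}, the conditional mean and second moment of $\partial_we$ tend to $-\sqrt k$ and $1+k$, uniformly over times and paths. So, for fixed $t$, the mean and variance of $D_t$ tend to limits $m_t$ and $v_t$, where $m_1=1$, $v_1=0$ and
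\[
m_{t+1}=1-\theta_1\sqrt k\,m_t,\qquad v_{t+1}=\theta_1^2(1+k)v_t+\theta_1^2m_t^2 .
\]
In particular $v_t\to\infty$.

Fix $1<\mu<\theta_1\sqrt{1+k}$, and fix $t_0$ with $\sqrt{v_{t_0}}>1/(\mu-1)$. Put $s_t=(ED_t^2)^{1/2}$. For large $\beta$ and $-\delta$, we have $s_{t_0}>1/(\mu-1)$, and $s_{t+1}\ge\mu s_t-1$ for all $t$. Hence $s_t\ge c\mu^t$ for $t\ge t_0$.

Finally, $E[e\,\partial_w\log f]=a$, so the $(w,w)$ entry of $\cI(\xi)$ is at least $a^2$ by the Cauchy--Schwarz inequality. Along the process, $a$ is bounded away from zero. By \eqref{info}, the $(\beta,\beta)$ entry of $F_N$ is at least $cs_N^2$.
\end{proof}

\section{Concluding Remarks}

We have shown that likelihood inference in the zero inflated NB-ARMA model, with $k$ estimated, is valid and efficient under conditions that can be checked from the coefficients and the design. Deleting the coordinate $m$ and setting $\pi=0$ throughout gives the same results for the ordinary NB GLARMA model with Pearson residuals.

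Three questions are not settled here. We do not prove that $\hat\Theta_N$ maximizes $PL$ over the whole of $\cK$. We do not determine the limit distribution when C3 or C4 fails. We also do not treat covariates that react to past counts.

\section*{Appendix A: Proof of Theorem \ref{main}}

The upper bound in (a) was noted after Lemma \ref{envelope}. The lower bound follows from Lemma \ref{separate} with $\eta=1/2$, since $G_N\ge0$. Every subsequence thus has a further subsequence on which $F_N/N$ has a positive definite limit. Theorem \ref{score} then gives $F_N^{-1/2}S_N\xrightarrow{D}\mathcal N_p(0,I)$. Taylor's formula and Lemma \ref{hessian} give (d).

We next show that $\tilde\Theta_N-\Theta_0=O_P(N^{-1/2})$. We use the classical bound for the square root of the likelihood ratio (Ibragimov and Has'minskii, 1981). Fix $\eta>0$. For large $N$, the lattice point nearest to $\Theta_0$ lies in $\cK$, at distance $O(N^{-1/2})$. By (d), there is a constant $C_2$ such that
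\[
P\{PL(\tilde\Theta_N)\ge PL(\Theta_0)-C_2\}\ge1-\eta\quad\text{for large }N.
\]
For each fixed $\Theta$, successive conditioning shows that
\[
\mathcal M(\Theta)=\prod_{t=1}^N\frac{\{f(Y_t;\xi_t(\Theta))/f(Y_t;\xi_t)\}^{1/2}}{1-d_H^2(\xi_t,\xi_t(\Theta))}
\]
has mean one. Let $\mathcal E$ be the event \eqref{sep}, which has probability at least $1-\eta$. On $\mathcal E$,
\[
\exp[\{PL(\Theta)-PL(\Theta_0)\}/2]\le\mathcal M(\Theta)\exp(-cN|\Theta-\Theta_0|^2).
\]
Markov's inequality and a sum over the lattice give
\[
P\{\sqrt N|\tilde\Theta_N-\Theta_0|>K\}\le2\eta+\exp(C_2/2)\sup_{y\in\mathbb R^p}\ \sum_{j\in\mathbb Z^p,\ |j-y|>K}\exp(-c|j-y|^2).
\]
The last term tends to zero as $K\to\infty$, which proves the claim.

By (a) and Lemma \ref{hessian}, with probability tending to one, $\tilde H_N\ge cNI$ throughout $\mathcal B_N$. Then $PL$ is strictly concave there. On the boundary of $\mathcal B_N$,
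\[
PL(\Theta)-PL(\Theta_0)\le K_N|S_N|/\sqrt N-cK_N^2/2,
\]
which is negative with probability tending to one. So $PL$ has a unique maximizer $\Theta^\circ$ in $\mathcal B_N$. It is interior and is the only stationary point there. We have $S_N=\bar H(\Theta^\circ-\Theta_0)$, where $\bar H$ is the average of $\tilde H_N$ over the segment from $\Theta_0$ to $\Theta^\circ$. Lemma \ref{hessian} therefore gives
\begin{equation}\label{linear}
\Theta^\circ-\Theta_0=F_N^{-1}S_N+o_P(N^{-1/2}).
\end{equation}

Both $\Theta^\circ$ and $\tilde\Theta_N$ are within $O_P(N^{-1/2})$ of $\Theta_0$. So, with probability tending to one, the ball with centre $\Theta^\circ$ and radius $|\tilde\Theta_N-\Theta^\circ|$ lies in $\mathcal B_N$. For an iterate in that ball,
\[
\Theta^{(j+1)}-\Theta^\circ=\{I-\tilde H_N(\Theta^{(j)})^{-1}\bar H_j\}(\Theta^{(j)}-\Theta^\circ),
\]
where $\bar H_j$ is the average of $\tilde H_N$ between $\Theta^\circ$ and $\Theta^{(j)}$. By Lemma \ref{hessian}, the matrix in braces is $o_P(1)$, uniformly over the ball. Hence the iterates stay in the ball and converge to $\Theta^\circ$, which proves (b). Part (c) follows from \eqref{linear}, Lemma \ref{hessian} and Proposition \ref{LLN}.\hfill$\square$

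\section*{Appendix B: Proof of Proposition \ref{LLN}}

We show that nearby pasts have nearly the same future, and that a run of zeros brings two pasts together. This pairing follows the idea of Hairer and Mattingly (2006), which Douc et al.\ (2013) applied to count models. Here the process is not time homogeneous, and we combine the two facts by a martingale argument.

\medskip\noindent{\it Step 1: reduction to a finite window.}
Let $J_t=\nabla\bar\xi_t+\sum_j(\nabla\psi_j)e_{t-j}$. By \eqref{state} and \eqref{Phi},
\[
\nabla\xi_t=J_t+\sum_{j\ge1}\psi_j\sum_{i\ge0}\Phi_{t-j,t-j-i}\,c_{t-j-i}^TJ_{t-j-i},
\]
where terms with a nonpositive time index vanish. Cut both series, and the series in $J$, at index $n_1$. The conditioning used in Lemma \ref{compare} shows that this changes $\nabla\xi$ by at most $C(\rho^{n_1}+\sum_{i>n_1}\sigma_i)$ in $\|\cdot\|_2$.

Since $\nabla_\xi e=-\nabla\Lambda/\sqrt\Psi-\frac12e\nabla\log\Psi$, the vector $c_t$ is a continuous function of $(e_t,\xi_t)$. So, for $t>n=3n_1$, the truncated expression is a fixed continuous function of
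\[
\mathcal W_t=(e_{t-i},\xi_{t-i},x_{t-i},u_{t-i})_{0\le i\le n}.
\]
When $t$ is drawn uniformly, $\mathcal W_t$ and $\nabla\xi_t$ are tight. By \eqref{info}, $G^t$ is a continuous function of $(\xi_t,\nabla\xi_t)$, and it is uniformly integrable. We may therefore clip an entry of $G^t$ at a large level, take $n_1$ large, and approximate uniformly on a compact set of windows. For each entry $G^t_{ij}$ and each $\eta>0$, this gives $n$ and a bounded Lipschitz function $g$ with
\begin{equation}\label{approx}
\limsup_NN^{-1}\sum_{t>n}E|G^t_{ij}-g(\mathcal W_t)|\le\eta .
\end{equation}
Fix $g$ and write $g_t=g(\mathcal W_t)$. Constants may now depend on $g$. For $s<t-n$, put $\Gamma_{s,t}(h)=E_{s,h}g_t$.

\medskip\noindent{\it Step 2: nearby pasts.}
We claim that, uniformly in $N$, $s$, $t$, $h$ and $h'$,
\begin{equation}\label{equi}
|\Gamma_{s,t}(h)-\Gamma_{s,t}(h')|\le C|h-h'|_\rho^{1/2}.
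\end{equation}
We may assume that $d=|h-h'|_\rho$ is small and positive. Work under $P_{s,h}$. Put $U_i=\rho^{i-s}$ for $i>s$, and $A=\sum_{i>s}R_i(\sQ U)_i$. Lemma \ref{compare}(a) gives $E_{s,h}A\le C$. So the set $\mathcal E=\{A\le d^{-1/2}\}$ of count sequences has probability at least $1-C\sqrt d$.

Run \eqref{state} from $h'$ on the same counts, obtaining $\xi'_i$ and $e'_i$. The differences $\zeta_i=\xi_i'-\xi_i$ and $v_i=e'_i-e_i$ solve the system of Lemma \ref{compare}(b), with $\tilde\psi=\psi$, $|J_i|\le CdU_i$ and $J'_i=0$. Here $\tilde c_i$ is the average of $\nabla_\xi e(Y_i;\cdot)$ between $\xi_i$ and $\xi'_i$. It is within $\varepsilon_0R_i$ of $c_i$ as long as $|\zeta_i|$ is small. On $\mathcal E$, induction on $i$ therefore gives $|\zeta_i|\le Cd(\sQ U)_i\le C\sqrt d$ for all $i>s$. Hence $\sum_iR_i|\zeta_i|\le C\sqrt d$ on $\mathcal E$.

By Lemma \ref{deriv}, on $\mathcal E$ the two values of $g_t$ differ by at most $C\sqrt d$. Since $\zeta_i$ has no $k$ component, the same lemma gives $|\log(dP_{s,h'}/dP_{s,h})|\le C\sqrt d$ on $\mathcal E$. In particular, $P_{s,h'}(\mathcal E)\ge1-C\sqrt d$. Splitting both expectations according to $\mathcal E$ proves \eqref{equi}.

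\medskip\noindent{\it Step 3: forgetting the past.}
Fix a large $L$ and a small $d$. Let $h^*$ denote the past $h$ extended by the residuals of $n_0$ zero counts. By C4, we can choose $n_0$ so that, whenever $|h|_\rho\le L$,
\[
|h^*-0^*|_\rho\le L\rho^{n_0}+\sum_{i=1}^{n_0}\rho^{n_0-i}d_i\le d .
\]
Next fix $L'$, and call a block of $n_0$ consecutive times \emph{good} if $\chi\le L'$ on it. Residuals of zero counts are bounded by $\sqrt k$. So, starting from a past of size at most $L$, the state stays bounded during a run of zeros on a good block. Such a run therefore has probability at least some $p_0=p_0(L,L',n_0)>0$.

Take an integer $\ell$ and put $T=2\ell n_0+n+1$. For $t>T$, divide $(t-T,t-n-1]$ into $2\ell$ blocks. Call $t$ \emph{regular} if at least $\ell$ of them are good. Each time belongs to the blocks of at most $2\ell n_0$ values of $t$. So the number of irregular $t$ is at most
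\[
2n_0\,\#\{i:\chi_i>L'\}\le Cn_0N/L'^2 .
\]

Fix a regular $t$. Start the model at time $t-T$ from the true random past with probability $1/2$, and from the zero past otherwise. Let $h_s$ be the past of this process at time $s$. Its residuals have absolute mean at most one, so $P(|h_s|_\rho>L)\le C/L$.

The sequence $\mu_s=\Gamma_{s,t}(h_s)$, $t-T\le s<t-n$, is a bounded martingale. Its increments are orthogonal, so some good block $(s,s+n_0]$ has $E(\mu_{s+n_0}-\mu_s)^2\le C/\ell$. On $\{|h_s|_\rho\le L\}$,
\[
E[(\mu_{s+n_0}-\mu_s)^2\mid h_s]\ge p_0\{\Gamma_{s+n_0,t}(h_s^*)-\mu_s\}^2 .
\]
By \eqref{equi}, on the same event $\Gamma_{s+n_0,t}(h_s^*)$ is within $C\sqrt d$ of the constant $\Gamma_{s+n_0,t}(0^*)$. Therefore
\[
\operatorname{Var}(\mu_{t-T})\le\operatorname{Var}(\mu_s)\le C\Big(\frac1L+d+\frac1{\ell p_0}\Big).
\]
By the choice of the initial law,
\[
\operatorname{Var}(\mu_{t-T})\ge\tfrac14E\big\{E[g_t\mid\cF_{t-T}]-\Gamma_{t-T,t}(0)\big\}^2,
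\]
where the right side refers to the original process. Adding the irregular times, we get
\begin{equation}\label{forget}
\frac1N\sum_{t>T}E\big\{E[g_t\mid\cF_{t-T}]-\Gamma_{t-T,t}(0)\big\}^2\le C\Big(\frac1L+d+\frac{n_0}{L'^2}+\frac1{\ell p_0}\Big).
\end{equation}
Choosing $L$, $d$, $n_0$, $L'$ and $\ell$ in this order makes the right side at most $\eta^2$.

\medskip\noindent{\it Step 4: conclusion.}
The bounded variables $g_t-E[g_t\mid\cF_{t-T}]$ are orthogonal at lags of $T$ or more, so their average tends to zero in $L^2$. The first $T$ terms of $G_N$ are negligible by uniform integrability. With \eqref{approx} and \eqref{forget}, this gives
\[
\limsup_NE\Big|\frac{(G_N)_{ij}}N-\frac1N\sum_{t>T}\Gamma_{t-T,t}(0)\Big|\le2\eta .
\]
The second average is nonrandom and $\eta$ is arbitrary, so $N^{-1}E|G_N-F_N|\to0$.

Finally, $\Gamma_{t-T,t}(0)$ is a fixed bounded function of the covariates at times $t-T+1,\ldots,t$. It is continuous by Scheff\'e's lemma. For a convergent design its average has a limit. Hence $F_N/N$ is a Cauchy sequence.\hfill$\square$

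\end{document}
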